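\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\biboptions{numbers,sort&compress}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bP}{\mathbf{\hat P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bGa}{\mathbf{\Gamma}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bxi}{\bm{\xi}}
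\newcommand{\bze}{\bm{\zeta}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{A square-root law for the parallel-in-time solution of symmetric parabolic problems with resolved time-dependent coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the $\theta$-method, $\frac12\le\theta\le1$, for evolutionary equations whose symmetric positive definite spatial matrices depend on time. Let $V\ge1$ bound their total relative variation in time. For $\nabla\cdot(a\nabla)$ on a uniform time grid, this variation is at most $\int_0^T\|\partial_t\ln a\|_\infty\,dt$. Suppose that bounds on the individual increments are known and that consecutive matrices differ by a factor of at most $e$. We construct a parallel-in-time iteration that reaches accuracy $\varepsilon=e^{-\ell}\le\frac12$, relative to the data, in $O\big(\ell/\ln(1+\sqrt{\ell/V})\big)$ iterations. This is $O(\sqrt{V\ell})$ when $\ell\le V$. Each iteration uses one shifted spatial solve per time level, and these solves are independent. The constant does not depend on the mesh, the number of time steps, $\theta$, or the coefficient contrast. We also prove a matching worst-case lower bound over general symmetric positive definite matrices. It holds for all deterministic methods that use a dimension-independent number of products and solves per round, even if solves with arbitrary linear combinations of the matrices are allowed. The restriction on consecutive matrices can be dropped for fixed $\theta>\frac12$. It cannot be dropped for the Crank--Nicolson method, which may then need on the order of $V/\ln V$ rounds.
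\end{abstract}

\end{frontmatter}

\section{Introduction}
This paper concerns the parallel-in-time (PinT) solution of
\begin{equation}\label{pde}
\left\{
\begin{aligned}
&\partial_t u(\bm x,t)=\mathcal L(t)u(\bm x,t)+f(\bm x,t), &&\bm x\in\Omega\subset\R^d,\ t\in(0,T],\\
&u(\bm x,t)=0, &&\bm x\in\partial\Omega,\\
&u(\bm x,0)=\psi(\bm x), &&\bm x\in\Omega,
\end{aligned}\right.
\end{equation}
where $-\mathcal L(t)$ is discretized by a symmetric positive definite (SPD) matrix $\bG(t)\in\R^{N\times N}$. Examples are the diffusion operator $\nabla\cdot(a(\bm x,t)\nabla)$ and the Riesz operator $\sum_iK_i(t)\,\partial^{\alpha_i}/\partial|x_i|^{\alpha_i}$. The matrices at different times need not commute.

All-at-once methods treat the equations of all time levels as one linear system. When $\bG$ does not depend on time, this system is block Toeplitz. It can be preconditioned by block circulant \cite{MPW} or block $\alpha$-circulant matrices \cite{GW19,LN}, which split into independent spatial problems after a Fourier transform in time. We refer to \cite{GWZ} for a survey and to \cite{Orth} for a recent method based on a cosine transform.

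Another approach replaces $\bG$ by a fast diagonalizable matrix $\bP$ \cite{LNZ}. Huang, Fung, Hon and Lin \cite{HFHL} developed it for the $\theta$-method. They showed that if the spectrum of $\bP^{-1}\bG$ lies in $[\check a,\hat a]$, then a two-sided preconditioned all-at-once matrix has condition number at most $\kappa=\hat a/\check a$ for every $\theta\in[\frac12,1]$. Related preconditioners for variable coefficients are studied in \cite{Khan}.

These methods use one reference operator on the whole time interval. So does the solver of Neum\"uller and Smears \cite{NS}, which is, to our knowledge, the closest earlier result for time-dependent SPD operators. Its convergence rate is mesh-independent, but it depends on the constant of spectral equivalence between all the $\bG(t)$ and the reference operator. That constant can be exponentially large in the total relative variation $V$ of $\bG(t)$. The usual remedy is to cut $[0,T]$ into windows on which the operator changes little and to treat them one after another \cite{GWZ}. This takes a number of sequential stages proportional to $V$.

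It is therefore natural to ask how much sequential work the time dependence really forces. We count \emph{rounds}, that is, batches of spatial solves or products that can be executed simultaneously. Write $\ell=\ln(1/\varepsilon)$. Suppose that bounds on the increments are known and that consecutive matrices differ by a factor of at most $e$. We show that, for $V\ge1$ and $\varepsilon\le\frac12$, the optimal number of rounds is of order
\begin{equation}\label{law}
k_0(V,\varepsilon):=\frac{\ell}{\ln\big(1+\sqrt{\ell/V}\big)},
\end{equation}
uniformly in $\theta\in[\frac12,1]$. For $\ell\le V$ this is of order $\sqrt{V\ell}$. The result has three parts.
\begin{itemize}
\item An explicit iteration attains \eqref{law} (Theorem \ref{thm:V}). It follows from a more general bound (Theorem \ref{thm:windows}): if the spectral assumption of \cite{HFHL} holds separately on $J$ windows of even length, with unrelated reference matrices, then the iteration count grows only like $\sqrt J$. This bound also covers a class of nonsymmetric and nonlinear operators, and algebraically stable Runge--Kutta methods.
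\item No deterministic method based on products and solves does better for general SPD matrices of large dimension (Theorem \ref{thm:lower}). Solves with time-averaged matrices are allowed.
\item The condition on consecutive matrices is unnecessary for fixed $\theta>\frac12$, but the square-root law fails without it for $\theta=\frac12$ (Theorem \ref{thm:CN}).
\end{itemize}
We know of no earlier bound for this class that is sublinear in $V$ and independent of both the number of time steps and the contrast.

Several ingredients are borrowed. The energy identity that we use is the one behind the estimates in \cite{HFHL,NS}. Head-to-tail conditions on individual windows appear in \cite{GW20}, where they define a sequential coarse propagator. Our coupling of the windows is a Peaceman--Rachford splitting, whose square-root behavior goes back to Lions and Mercier \cite{LM}. It resembles a parareal correction \cite{LMT} with a scalar coarse propagator. The estimate that joins these ingredients is Lemma \ref{lem:energy}(b): the change of the solution across a window is controlled by the dissipation in that window, however long or stiff the window is.

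The lower bound uses the resisting oracle of Nemirovski and Yudin \cite{NY} and the dragging of a state by a slowly rotating projection \cite{AV}. It is similar in spirit to no-fast-forwarding theorems for Hamiltonian simulation \cite{BACS,Chia}. We use anticommuting matrices to make solves with linear combinations no more useful than products.

Section \ref{sec:system} gives the discretization and defines $V$. Section \ref{sec:main} presents the iteration and its convergence theory, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:con} concludes, and the Appendix treats Runge--Kutta methods.

\section{Fully discretized all-at-once system}\label{sec:system}
Let $0=t_0<\dots<t_M=T$ and $\Delta t_m=t_m-t_{m-1}$, and fix $\theta\in[\frac12,1]$. We absorb the step size by setting
\[
\bG_m=\Delta t_m\bG(t_{m-1}+\theta\Delta t_m),\qquad \bff^m=\Delta t_m\bff(t_{m-1}+\theta\Delta t_m).
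\]
For any sequence of vectors, write $\bw^{m,\theta}=\theta\bw^m+(1-\theta)\bw^{m-1}$. Given $\bu^0$, the $\theta$-method for \eqref{pde} is
\begin{equation}\label{scheme}
\bu^m-\bu^{m-1}+\bG_m\bu^{m,\theta}=\bff^m,\qquad m=1,\dots,M.
\end{equation}
Together these equations form a block bidiagonal system of order $MN$.

We write $\|\cdot\|$ for the Euclidean norm and $\|\bx\|_{\mathbf A}^2=\bx^\top\mathbf A\bx$. The relation $\mathbf A\preceq\mathbf B$ means that $\mathbf B-\mathbf A$ is positive semidefinite. Relative changes of SPD matrices are measured in the Thompson metric
\[
\dist(\mathbf A,\mathbf B)=\min\{h\ge0:\ e^{-h}\mathbf B\preceq\mathbf A\preceq e^h\mathbf B\}.
\]
Problem \eqref{scheme} has \emph{variation at most $V$} if the $\bG_m$ are SPD and we are given numbers $\nu_m$ with
\[
\dist(\bG_m,\bG_{m+1})\le\nu_m,\qquad \nu_1+\dots+\nu_{M-1}\le V.
\]
It is \emph{resolved} if also $\nu_m\le1$ for all $m$. An approximation $\tilde\bu$ has \emph{accuracy $\varepsilon$} if
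\[
\max_{1\le m\le M}\|\bu^m-\tilde\bu^m\|\le\varepsilon\,\mathcal N,\qquad
\mathcal N^2:=\|\bu^0\|^2+\sum_{m=1}^M\|\bff^m\|^2_{\bG_m^{-1}}.
\]

\begin{example}
Suppose that $\bG(t)=\sum_ia_i(t)\bG^{(i)}$ with fixed positive semidefinite matrices $\bG^{(i)}$ and positive weights $a_i(t)$. Central difference discretizations of both operators mentioned after \eqref{pde} have this form. Then
\[
\dist(\bG(t),\bG(t'))\le\max_i|\ln a_i(t)-\ln a_i(t')|.
\]
For diffusion on a uniform time grid we may thus take $V=\int_0^T\|\partial_t\ln a\|_\infty\,dt$, with no condition on the spatial behavior of $a$. For instance, if the conductivity grows exponentially from $1$ to $\kappa$ on an arbitrary subset of $\Omega$, then $V=\ln\kappa$, and the problem is resolved once $M\ge\ln\kappa$. A nonuniform grid adds $\sum_m|\ln(\Delta t_{m+1}/\Delta t_m)|$ to $V$.
\end{example}

\section{Main results}\label{sec:main}
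We first work under a local version of the spectral assumption in \cite{HFHL}. Here the $\bG_m$ may be nonlinear maps of $\R^N$ with $\bG_m(\mathbf 0)=\mathbf 0$.

\begin{assumption}\label{ass}
There are indices $0=m_0<\dots<m_J=M$, which define windows $I_j=\{m_{j-1}+1,\dots,m_j\}$, and a number $\delta\in(0,1)$ such that:
\begin{itemize}
\item[\bf(i)] an SPD matrix $\bP_j$ is given for each window;
\item[\bf(ii)] for $m\in I_j$, the map $\bE_m=\bP_j-\bG_m$ satisfies
\[
\|\bE_m(\bx)-\bE_m(\by)\|_{\bP_j^{-1}}\le\delta\|\bx-\by\|_{\bP_j}\qquad\text{for all }\bx,\by.
\]
\end{itemize}
\end{assumption}

No relation between different $\bP_j$ is required. Each $\bG_m$ is Lipschitz and strongly monotone, so \eqref{scheme} has a unique solution. If the $\bG_m$ are SPD and $\check a\bP_j\preceq\bG_m\preceq\hat a\bP_j$ on $I_j$ with $\kappa=\hat a/\check a>1$, then multiplying $\bP_j$ by $(\check a+\hat a)/2$ gives (ii) with $\delta=(\kappa-1)/(\kappa+1)$.

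The basic subproblem is the frozen scheme on one window,
\begin{equation}\label{frozen}
\bw^m-\bw^{m-1}+\bP_j\bw^{m,\theta}=\bg^m,\qquad m\in I_j.
\end{equation}
Each window has its own copy of its initial value $\bw^{m_{j-1}}$. For parameters $\eta\ge0$ and $\omega>0$ with $\omega(1+\eta)<2$, define
\[
B^\pm(\bx,\by)=\omega\Big(\frac{1-\eta}2\,\bx+\frac{1+\eta}2\,\by\Big)\pm(\bx-\by).
\]
Start from $\bxi_j^{(0)}=\mathbf 0$ and $\bg^{(0)}=\bff$. For $i=1,\dots,k$, perform the following steps.
\begin{description}
\item[Step 1.] On every window, find the solution $\bw_j$ of \eqref{frozen} with source $\bg^{(i-1)}$ and
$B^+(\bw_j^{m_{j-1}},\bw_j^{m_j})=\bxi_j^{(i-1)}$. Set $\bze_j=B^-(\bw_j^{m_{j-1}},\bw_j^{m_j})$.
\item[Step 2.] With $\bx_0^{(i)}=\bu^0$, solve $B^-(\bx^{(i)}_{j-1},\bx^{(i)}_j)=\bze_j$ for $j=1,\dots,J$. Set $\bxi_j^{(i)}=B^+(\bx^{(i)}_{j-1},\bx^{(i)}_j)$.
\item[Step 3.] For every $j$ and $m\in I_j$, set $\bg^{(i),m}=\bff^m+\bE_m(\bw_j^{m,\theta})$.
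\end{description}
Given a parameter $q>1$, let $\bar\bx_j$ and $\bar\bg$ be the averages of $\bx_j^{(i)}$ and $\bg^{(i)}$ over $i=1,\dots,k$, with weights proportional to $q^i$. The output $\tilde\bu^m$, $m\in I_j$, is the solution of \eqref{frozen} with source $\bar\bg$ and
\begin{equation}\label{output}
\bw^{m_{j-1}}-\tfrac12\bw^{m_j}=\bar\bx_{j-1}-\tfrac12\bar\bx_j.
\end{equation}

All these operations are parallel in time. The condition in Step 1 prescribes $\bw^{m_{j-1}}-\alpha\bw^{m_j}$, where
\[
\alpha=\frac{2-\omega(1+\eta)}{2+\omega(1-\eta)}\in(0,1),
\]
and \eqref{output} has the same form with $\alpha=\frac12$. Eliminating $\bw^{m_{j-1}}$ leaves a block $\alpha$-circulant system. On a window of length $s$, a diagonal scaling with condition number at most $1/\alpha$ and a Fourier transform in time reduce it to the blocks
\[
(1-z)\bI+(\theta+(1-\theta)z)\bP_j,\qquad z^s=\alpha.
\]
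Since $|z|<1$,
\[
\operatorname{Re}\big[(1-z)(\theta+(1-\theta)\bar z)\big]=\tfrac12(1-|z|^2)+(\theta-\tfrac12)|1-z|^2>0.
\]
Thus Step 1 consists of $M$ independent solves, each with a $\bP_j$ shifted by a number with positive real part. Step 2 is a first-order recurrence with scalar coefficients. It involves no spatial operator, and a prefix sum evaluates it in $O(JN)$ operations with logarithmic depth. Step 3 consists of $M$ independent operator applications.

For the analysis, put $|\bg|_j^2=\sum_{m\in I_j}\|\bg^m\|^2_{\bP_j^{-1}}$ and define the dissipation on a window by
\[
D_j(\bw)=\sum_{m\in I_j}\Big(\|\bw^m-\bw^{m-1}\|^2_{\bP_j^{-1}}+\|\bw^{m,\theta}\|^2_{\bP_j}+(2\theta-1)\|\bw^m-\bw^{m-1}\|^2\Big).
\]
We also set
\[
\tn{\bu}^2=\max_{0\le m\le M}\|\bu^m\|^2+\sum_{j=1}^JD_j(\bu),\qquad
\tau=\begin{cases}1&\text{if every $|I_j|$ is even},\\ 2\theta-1&\text{otherwise.}\end{cases}
\]

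\begin{lemma}\label{lem:energy}
Let $\bw$ satisfy \eqref{frozen}, and write $\bx=\bw^{m_{j-1}}$ and $\by=\bw^{m_j}$. Then
\begin{itemize}
\item[\rm(a)] $\|\by\|^2+D_j(\bw)=\|\bx\|^2+|\bg|_j^2$, and $\|\bw^m\|\le\|\bx\|+|\bg|_j$ for $m\in I_j$;
\item[\rm(b)] $D_j(\bw)\ge\frac\tau2\|\bx-\by\|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Expand $\|\bg^m\|^2_{\bP_j^{-1}}$ using \eqref{frozen} and
\[
2\langle\bw^m-\bw^{m-1},\bw^{m,\theta}\rangle=\|\bw^m\|^2-\|\bw^{m-1}\|^2+(2\theta-1)\|\bw^m-\bw^{m-1}\|^2.
\]
Summing over the window, or over an initial part of it, gives (a).

For (b), diagonalize $\bP_j$. It suffices to treat $N=1$ and $\bP_j=p>0$. With $s=|I_j|$, the solution of \eqref{frozen} satisfies $y=Rx+\varphi(\bg)$, where $\varphi$ is a linear functional and
\[
R=r^s,\qquad r=\frac{1-(1-\theta)p}{1+\theta p}\in\Big(-\frac{1-\theta}\theta,\,1\Big).
\]
By \eqref{frozen}, $|\bg|_j^2\le2D_j(\bw)$. Hence (a) gives
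\[
(Rx+\varphi(\bg))^2\le x^2+\tfrac12|\bg|_j^2\qquad\text{for all $x$ and $\bg$}.
\]
This means that $R^2+2\|\varphi\|^2\le1$, where $\|\varphi\|$ is the norm dual to $|\cdot|_j$. Therefore $|\bg|_j^2\ge2(y-Rx)^2/(1-R^2)$, and (a) yields
\begin{align*}
D_j(\bw)&\ge x^2-y^2+\frac{2(y-Rx)^2}{1-R^2}\\
&=\frac{1+R}{2(1-R)}(x-y)^2+\frac{1-R}{2(1+R)}(x+y)^2.
\end{align*}
If $s$ is even, then $R\ge0$ and $(1+R)/(1-R)\ge1$. In every case $R\ge-(1-\theta)/\theta$, so $(1+R)/(1-R)\ge2\theta-1$.
\end{proof}

The maps $B^\pm$ are chosen to exploit (b), through the identity
\begin{equation}\label{Bid}
\|B^+(\bx,\by)\|^2-\|B^-(\bx,\by)\|^2=2\omega\big(\|\bx\|^2-\|\by\|^2-\eta\|\bx-\by\|^2\big).
\end{equation}
The next lemma reduces convergence to inequalities among the parameters.

\begin{lemma}\label{lem:conv}
Let Assumption \ref{ass} hold. Suppose that $\beta>0$, $c\ge\beta$ and $\lambda\ge1$ satisfy $\eta\le\beta\tau/2$, $q\delta^2\le1-2\beta$ and
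\begin{equation}\label{Gcond}
\|B^-(\bx,\by)\|^2-q\|B^+(\bx,\by)\|^2\ge2\omega c\big(\|\by\|^2-\lambda\|\bx\|^2\big)\quad\text{for all }\bx,\by.
\end{equation}
Then
\[
\max_m\|\bu^m-\tilde\bu^m\|^2\le\frac{25}\beta\,\lambda^J\,\frac{q-1}{q^k-1}\,Z,
\]
where
\[
Z=\sum_{j=1}^J\lambda^{-j}\Big(\frac1{2\omega}\|B^+(\bu^{m_{j-1}},\bu^{m_j})\|^2+D_j(\bu)\Big).
\]
\end{lemma}
\begin{proof}
The exact solution gives a fixed point of Steps 1--3, with
\[
\bx_j=\bu^{m_j},\qquad\bxi_j=B^+(\bu^{m_{j-1}},\bu^{m_j}),\qquad\bg^m=\bff^m+\bE_m(\bu^{m,\theta}),
\]
and with $\bw_j$ the restriction of $\bu$ to the window. In the rest of this proof, every quantity of the iteration stands for its difference from this fixed point. In particular $\bx_0^{(i)}=\mathbf 0$.

Consider iteration $i$ on window $j$, and write $D=D_j(\bw_j)$. For Step 1, identity \eqref{Bid} and Lemma \ref{lem:energy} give
\[
\frac{\|\bxi_j^{(i-1)}\|^2-\|\bze_j\|^2}{2\omega}+|\bg^{(i-1)}|_j^2
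=D-\eta\|\bw_j^{m_{j-1}}-\bw_j^{m_j}\|^2\ge(1-\beta)D.
\]
For Step 2, \eqref{Gcond} gives
\[
\frac{\|\bze_j\|^2}{2\omega}\ge\frac{q\|\bxi_j^{(i)}\|^2}{2\omega}+c\big(\|\bx_j^{(i)}\|^2-\lambda\|\bx_{j-1}^{(i)}\|^2\big).
\]
For Step 3, Assumption \ref{ass} gives $|\bg^{(i)}|_j^2\le\delta^2D$, so
\[
(1-\beta)D\ge(q\delta^2+\beta)D\ge(q+\beta)|\bg^{(i)}|_j^2.
\]

Fix $n\le J$ and let
\[
Z_i=\sum_{j=1}^n\lambda^{-j}\Big(\frac{\|\bxi_j^{(i)}\|^2}{2\omega}+|\bg^{(i)}|_j^2\Big).
\]
Combine the three estimates, multiply by $\lambda^{-j}$ and sum over $j\le n$. The terms in $\bx_j^{(i)}$ telescope, and we obtain
\[
Z_{i-1}\ge qZ_i+\beta\lambda^{-n}\big(\|\bx_n^{(i)}\|^2+|\bg^{(i)}|_n^2\big).
\]
The initial source error is $-\bE_m(\bu^{m,\theta})$, so $Z_0\le Z$. Multiply by $q^{i-1}$ and sum over $i$. By convexity of squared norms,
\[
\|\bar\bx_n\|^2+|\bar\bg|_n^2\le X^2:=\frac{\lambda^J}\beta\,\frac{q-1}{q^k-1}\,Z\qquad\text{for every }n.
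\]

Finally, let $\bx$ and $\by$ be the errors of the output solve at the two ends of a window. Then $\|\bx-\frac12\by\|\le\frac32X$ by \eqref{output}, and $\|\by\|\le\|\bx\|+X$ by Lemma \ref{lem:energy}(a). Hence $\|\bx\|\le4X$. By Lemma \ref{lem:energy}(a) again, the error is at most $5X$ throughout the window.
\end{proof}

\begin{theorem}\label{thm:windows}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[\rm(a)] Choose
\[
\eta=\frac{\tau(1-\delta^2)}8,\qquad\omega=\min\Big\{1,\frac k{4J}\Big\},\qquad q=1+\eta\omega.
\]
If $\eta\omega k\ge1$, then
\[
\max_m\|\bu^m-\tilde\bu^m\|\le\frac{15}{\sqrt{1-\delta^2}}\exp\Big(-\frac\eta4\min\Big\{k,\frac{k^2}{4J}\Big\}\Big)\tn{\bu}.
\]
\item[\rm(b)] If $\delta\le\frac12$ and $k\ge12J$, choose $\eta=0$, $\omega=2(2-\delta)/(2+\delta)$ and $q=1/(2\delta^2)$. Then
\[
\max_m\|\bu^m-\tilde\bu^m\|\le10\,\delta^{k/4}\,\tn{\bu}.
\]
\end{itemize}
\end{theorem}
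\begin{proof}
(a) Take $\beta=(1-\delta^2)/4$, so that $\eta=\beta\tau/2\le\frac18$. Then
\[
q\delta^2\le(1+\beta/2)(1-4\beta)\le1-2\beta.
\]
Since $B^+(\bx,\by)=\omega\bx+\big(1-\omega(1+\eta)/2\big)(\bx-\by)$, we have
\begin{equation}\label{Bplus}
\|B^+(\bx,\by)\|^2\le2\omega^2\|\bx\|^2+2\|\bx-\by\|^2.
\end{equation}
Multiplying \eqref{Bplus} by $\eta\omega$ and adding \eqref{Bid} gives \eqref{Gcond} with $c=1$ and $\lambda=1+\eta\omega^2$. By \eqref{Bplus} and Lemma \ref{lem:energy}(b),
\[
Z\le\frac\omega{\lambda-1}\max_m\|\bu^m\|^2+\Big(\frac2{\tau\omega}+1\Big)\sum_jD_j(\bu)\le\frac{\tn{\bu}^2}{\eta\omega}=\frac{\tn{\bu}^2}{q-1}.
\]
Moreover $\lambda^J\le e^{\eta\omega k/4}$ and $q^k\ge e^{3\eta\omega k/4}>2$. Lemma \ref{lem:conv} therefore bounds the squared error by $200(1-\delta^2)^{-1}e^{-\eta\omega k/2}\tn{\bu}^2$.

(b) Take $\beta=\frac14$. Now $\alpha=\delta/2$, $q\ge2$, and
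\[
B^+(\bx,\by)=\frac2{1+\alpha}(\bx-\alpha\by),\qquad B^-(\bx,\by)=\frac2{1+\alpha}(\by-\alpha\bx).
\]
Since $2q\alpha^2=\frac14$,
\begin{align*}
\|\by-\alpha\bx\|^2-q\|\bx-\alpha\by\|^2
&\ge(\tfrac12-2q\alpha^2)\|\by\|^2-(\alpha^2+2q)\|\bx\|^2\\
&\ge\tfrac14\big(\|\by\|^2-9q\|\bx\|^2\big).
\end{align*}
Thus \eqref{Gcond} holds with $c=1/(4-4\alpha^2)$ and $\lambda=9q\le q^5$. We have $Z\le\tn{\bu}^2$, because $\|B^+(\bx,\by)\|\le2\max\{\|\bx\|,\|\by\|\}$, $\omega\ge1$ and $\lambda\ge18$. Lemma \ref{lem:conv} bounds the squared error by $100\,q^{5J+1-k}\tn{\bu}^2$. The claim follows from $5J+1\le k/2$ and $q\ge1/\delta$.
\end{proof}

For SPD matrices with contrast $\kappa$ on each of $J$ even windows, we have $\eta\ge1/(8\kappa)$. Part (a) then gives error $\varepsilon\tn{\bu}$, for $\varepsilon\le\frac12$, after
\[
O\Big(\sqrt{\kappa J\ln(\kappa/\varepsilon)}+\kappa\ln(\kappa/\varepsilon)\Big)
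\]
iterations. In part (a), $\alpha>\frac14$, and $\alpha$ is close to $1$ when $k\ll J$. This differs from the small $\alpha$ that is customary in $\alpha$-circulant preconditioning, and the transforms in time are well conditioned.

We now choose the windows according to the variation.

\begin{theorem}\label{thm:V}
There are absolute constants $C_0,c_0>0$ with the following property. Let \eqref{scheme} have variation at most $V\ge1$. Put $\tau_0=1$ if the problem is resolved and $\tau_0=2\theta-1$ otherwise. For every $k\ge1$, at most $k$ iterations, with each $\bP_j$ a multiple of one of the $\bG_m$, give
\[
\max_m\|\bu^m-\tilde\bu^m\|\le C_0\Big(1+\frac kV\Big)^{-c_0\tau_0k}\mathcal N.
\]
The windows and parameters depend only on $k$, $\theta$, $V$ and the numbers $\nu_m$.
\end{theorem}
\begin{proof}
Suppose that every matrix in a window is within distance $h$ of the first one. Taking $\bP_j=(\cosh h)\,\bG_{m_{j-1}+1}$ gives Assumption \ref{ass} with $\delta=\tanh h$.

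We first bound $\tn{\bu}$. The exact solution satisfies \eqref{frozen} with $\bg^m=\bff^m+\bE_m\bu^{m,\theta}$. Since $\bP_j^{-1}\preceq2\bG_m^{-1}$,
\[
\|\bg^m\|^2_{\bP_j^{-1}}\le\frac2{1-\delta}\|\bff^m\|^2_{\bG_m^{-1}}+\delta\|\bu^{m,\theta}\|^2_{\bP_j}.
\]
Sum the energy identity of Lemma \ref{lem:energy}(a) from the initial time to an arbitrary level. It shows that both $\max_m\|\bu^m\|^2$ and $(1-\delta)\sum_jD_j(\bu)$ are at most $2\mathcal N^2/(1-\delta)$. Hence $\tn{\bu}\le2\mathcal N/(1-\delta)$. We shall always have $h\le2$, so $\tn{\bu}$ is at most an absolute multiple of $\mathcal N$.

Let $s_m=\sum_{i<m}\nu_i$. Grouping the indices by the value of $\lfloor s_m/h\rfloor$ produces at most $V/h+1$ windows of the above kind.

\emph{Case $k\le200V$.} For an unresolved problem, use this partition with $h=1$. For a resolved problem, first make $M$ even by appending, if necessary, a step with $\bG_{M+1}=\bG_M$ and $\bff^{M+1}=\mathbf 0$. Then group the pairs $\{2l-1,2l\}$ by the value of $\lfloor s_{2l-1}\rfloor$. These windows have even length, and $h=2$ is admissible because $\nu_m\le1$.

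In both situations $J\le2V$, and the parameters of Theorem \ref{thm:windows}(a) satisfy
\[
\eta\ge\frac{\tau_0}{8\cosh^22},\qquad\omega k\ge\frac{k^2}{200V}\ge\frac k{200}\ln\Big(1+\frac kV\Big).
\]
If $\eta\omega k\ge1$, that theorem gives the claim. If $\eta\omega k<1$, return $\tilde\bu=\mathbf 0$, whose error is at most $\tn{\bu}\le2e^{-\eta\omega k/4}\tn{\bu}$.

\emph{Case $k>200V$.} Use the partition with $h=24V/k$. Then $J\le k/24+1\le k/12$, and $\delta\le24V/k\le(1+k/V)^{-1/3}<\frac12$. Theorem \ref{thm:windows}(b) bounds the error by $10(1+k/V)^{-k/12}\tn{\bu}$.
\end{proof}

\section{Optimality of the number of rounds}\label{sec:lower}
We use the following model. An algorithm knows $\theta$, $M$, $N$, $\bu^0$, the $\bff^m$ and the $\nu_m$. It learns about the $\bG_m$ only through queries. A \emph{query} consists of real numbers $c_1,\dots,c_M$, a function $\phi:\R\to\mathbb C$ and a vector $\bx\in\mathbb C^N$. Its answer is
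\[
\phi\Big(\sum_{m=1}^Mc_m\bG_m\Big)\bx.
\]
In one \emph{round} the algorithm submits at most $p$ queries, which may depend in any deterministic way on the answers from earlier rounds. All other computation is free.

Queries include products, exact shifted solves and matrix exponentials, for single matrices and for time averages. Transforms in time, inner products, and solves with a matrix known in advance cost nothing. The method of Theorem \ref{thm:V} uses at most $2k+1$ rounds with $p=M+1$.

Fix $k\ge0$ and put $L=k+1$. Let $\mathcal H=\R^{2^L}$ have the orthonormal basis $\be_S$, indexed by the subsets $S$ of $[L]=\{1,\dots,L\}$. Define the Jordan--Wigner matrices
\[
\bGa_0\be_S=(-1)^{|S|}\be_S,\qquad
\bGa_j\be_S=(-1)^{|\{i\in S:\,i>j\}|}\,\be_{S\triangle\{j\}}\quad(1\le j\le L),
\]
where $\triangle$ denotes symmetric difference. They are symmetric, they square to $\bI$, and they anticommute with each other. Also $\bGa_j\be_{[j-1]}=\be_{[j]}$, where $[0]=\emptyset$.

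\begin{lemma}\label{lem:oracle}
Let $\mathbf A_1,\dots,\mathbf A_M$ be SPD matrices in the span of $\bI,\bGa_0,\dots,\bGa_L$. Apply the $\theta$-method with these matrices, zero source and initial value $\be_\emptyset$, and let $a_*$ be the coefficient of $\be_{[L]}$ at step $M$.

Let $n=4kp+2$ and $N=2^Ln$. For every algorithm with $k$ rounds and every unit vector $\bu^0\in\R^N$, there is an orthogonal matrix $\bO$ such that the problem with $\bG_m=\bO^\top(\mathbf A_m\otimes\bI_n)\bO$ and zero source has $\|\bu^M-\tilde\bu^M\|\ge|a_*|$.
\end{lemma}
\begin{proof}
Let $\mathcal X_r=\operatorname{span}\{\be_S:|S|\le r\}\otimes\R^n$. A real linear combination of the $\mathbf A_m$ has the form $a\bI+\sum_jb_j\bGa_j$, and $(\sum_jb_j\bGa_j)^2=(\sum_jb_j^2)\bI$. It therefore has at most two eigenvalues, so every function of it is an affine function of it. Consequently, for the matrices $\mathbf A_m\otimes\bI_n$, every query operator maps $\mathcal X_r$ into the complexification of $\mathcal X_{r+1}$.

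We construct $\bO$ while the algorithm runs. After round $r$, it will be an isometry from a subspace $\mathcal U\subset\R^N$ into $\mathcal X_r$. Initially $\mathcal U=\operatorname{span}\{\bu^0\}$ and $\bO\bu^0=\be_\emptyset\otimes\mathbf v$ for a unit vector $\mathbf v$. Complex vectors are handled through their real and imaginary parts.

In round $r+1$, first go through all the query vectors. If one is not in $\mathcal U$, enlarge $\mathcal U$ by its normalized component orthogonal to $\mathcal U$. Map this component to a unit vector of $\mathcal X_0$ orthogonal to the current range of $\bO$. Such a vector exists while $\dim\mathcal U<n$. After this, $\bO$ maps all query vectors into $\mathcal X_r$.

Next, for each query compute $\by=\phi(\sum_mc_m\mathbf A_m\otimes\bI_n)\bO\bx$, whose real and imaginary parts lie in $\mathcal X_{r+1}$. Extend $\bO$ isometrically so that its range contains them, and answer $\bO^{-1}\by$. Each query raises $\dim\mathcal U$ by at most $4$, so $\dim\mathcal U\le4kp+1<n$ throughout the $k$ rounds.

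Finally, treat the output $\tilde\bu^M$, which we may take to be real, like a query vector. Then $\bO\tilde\bu^M\in\mathcal X_k$. Extend $\bO$ to an orthogonal matrix. All the answers given are correct for the resulting problem. The vector $\bO\bu^M$ has component $a_*$ along $\be_{[L]}\otimes\mathbf v$, which is orthogonal to $\mathcal X_k$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\theta\in[\frac12,1]$, $V>0$ and $k\ge0$. There is $M_0=M_0(\theta,V,k)$ such that the following holds for all $M\ge M_0$, $p\ge1$ and $N=2^{k+1}(4kp+2)$. For every algorithm with $k$ rounds, there is a resolved problem with $\nu_m=V/M$, zero source and $\|\bu^0\|=1$ on which
\[
\|\bu^M-\tilde\bu^M\|>\Big(1+\frac{k+1}V\Big)^{-14(k+1)}.
\]
\end{theorem}
\begin{proof}
Put $\gamma=V/(\pi L)$ and $\sigma=\sqrt{1+\gamma^2}$. For $t\in[j-1,j]$ and $1\le j\le L$, define
\[
\mathbf A(t)=\sigma\bI-\gamma\big(\cos(\pi t)\,\bGa_0+|\sin(\pi t)|\,\bGa_j\big).
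\]
This matrix is continuous on $[0,L]$. Its eigenvalues are $\sigma\pm\gamma$, and their product is $1$.

On $[j-1,j]$, each plane spanned by $\be_S$ and $\be_{S\cup\{j\}}$, with $j\notin S$, is invariant. In the basis $(\be_{[j-1]},\be_{[j]})$, the restriction of $\mathbf A(t)$ is
\begin{equation}\label{rot}
\mathbf R(t)\begin{pmatrix}\sigma-\gamma&0\\0&\sigma+\gamma\end{pmatrix}\mathbf R(t)^\top,
\end{equation}
where $\mathbf R(t)$ is the rotation through the angle $\pi(t-j+1)/2$. On the other planes the restriction has the same form after a change of order and signs of the basis vectors. Differentiating \eqref{rot} gives $\|\mathbf A^{-1/2}\mathbf A'\mathbf A^{-1/2}\|=\pi\gamma=V/L$ at noninteger times. Hence $\dist(\mathbf A(t),\mathbf A(t'))\le V|t-t'|/L$.

Let $\bu'=-\mathbf A(t)\bu$ with $\bu(0)=\be_\emptyset$. At time $j-1$, the solution has no component along any $\be_S$ with $j\in S$. In the plane of $\be_{[j-1]}$ and $\be_{[j]}$, the rotating coordinates $\by=\mathbf R(t)^\top\bu$ satisfy
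\[
\by'=-(\sigma\bI+\mathbf F)\by,\qquad
\mathbf F=\begin{pmatrix}-\gamma&-\pi/2\\ \pi/2&\gamma\end{pmatrix},\qquad
\mathbf F^2=\mu^2\bI,\quad\mu^2=\gamma^2-\frac{\pi^2}4.
\]
The first rotating axis is $\be_{[j-1]}$ at time $j-1$ and $\be_{[j]}$ at time $j$. By induction, the coefficient of $\be_{[j]}$ in $\bu(j)$ is $b^j$, where
\[
b=\big(e^{-\sigma\bI-\mathbf F}\big)_{11}=e^{-\sigma}\Big(\cosh\mu+\gamma\,\frac{\sinh\mu}\mu\Big).
\]
Here $\sinh\mu/\mu$ is read as $1$ when $\mu=0$.

Put $x=L/V=1/(\pi\gamma)$. We claim that $b>(1+x)^{-14}$. If $\gamma\ge\pi/2$, then $x<0.21$ and $0\le\mu<\gamma$. Thus $b\ge e^{\mu-\sigma}$, and
\[
\sigma-\mu=\frac{1+\pi^2/4}{\sigma+\mu}<\frac{1+\pi^2/4}\gamma<11x<14\ln(1+x).
\]
If $\gamma<\pi/2$, then $x>\frac15$, $\sigma<1.863$, and $\mu$ is imaginary with $|\mu|<\pi/2$. In this case
\[
b\ge e^{-\sigma}\,\frac{2\gamma}\pi>\frac1{32x},\qquad(1+x)^{14}>14x+91x^2>32x.
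\]
This proves the claim.

Now set $\mathbf A_m=\frac LM\mathbf A\big((m-1+\theta)\frac LM\big)$, so that $\dist(\mathbf A_m,\mathbf A_{m+1})\le V/M$. The $\theta$-method converges for this fixed linear system with Lipschitz coefficients. Hence $a_*\to b^L>(1+x)^{-14L}$ as $M\to\infty$. Choose $M_0\ge V$ such that $a_*>(1+x)^{-14L}$ for all $M\ge M_0$, and apply Lemma \ref{lem:oracle}.
\end{proof}

Let $k^*(V,\varepsilon)$ be the least number of rounds with which an algorithm attains accuracy $\varepsilon$ on all resolved problems of variation at most $V$, for all $M$ and $N$. The number of queries per round may depend on $M$, $V$, $\varepsilon$ and $\theta$, but not on $N$.

\begin{corollary}\label{cor:law}
There is an absolute constant $C$ such that, for all $\theta\in[\frac12,1]$, $V\ge1$ and $0<\varepsilon\le\frac12$,
\[
\tfrac1{28}\,k_0(V,\varepsilon)\le1+k^*(V,\varepsilon)\le C\,k_0(V,\varepsilon),
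\]
with $k_0$ defined in \eqref{law}.
\end{corollary}
\begin{proof}
Let $H(k)=k\ln(1+k/V)$ and $y=\sqrt{\ell/V}$. From $y/(1+y)\le\ln(1+y)\le y$ we obtain $1+y\le1+k_0/V\le(1+y)^2$. Hence $\ell\le H(k_0)\le2\ell$, and also $k_0\ge\sqrt{V\ell}\ge\sqrt{\ln2}$.

For $t\ge1$ we have $H(tk_0)\ge t\ell$. Theorem \ref{thm:V} therefore gives accuracy $\varepsilon$ with $k=\lceil tk_0\rceil$ for an absolute constant $t$. For $t\le1$ we have $H(tk_0)\le2t\ell$. Theorem \ref{thm:lower} forces $14H(k^*+1)>\ell$, so $k^*+1\ge k_0/28$.
\end{proof}

The quantity $k_0$ is also the order of the polynomial degree needed to approximate $e^{-x}$ on $[0,V]$ to a small error $\varepsilon$ \cite{AA}.

By Theorem \ref{thm:V}, Corollary \ref{cor:law} remains true without the resolution condition when $\theta>\frac12$, with $C$ depending on $\theta$. The Crank--Nicolson method behaves differently.

\begin{theorem}\label{thm:CN}
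Let $\theta=\frac12$, $k\ge0$, $p\ge1$, $M=k+1$ and $N=2^{k+1}(4kp+2)$. For every algorithm with $k$ rounds, there is a problem with variation at most $2M\ln(4M)$, zero source and $\|\bu^0\|=1$ on which $\|\bu^M-\tilde\bu^M\|>\frac12$. Thus, without the resolution condition, accuracy $\frac12$ requires $\Omega(V/\ln V)$ rounds as $V\to\infty$.
\end{theorem}
\begin{proof}
Put $h=\ln(4M)$ and $\mathbf A_m=2e^{h\bGa_m}=2(\cosh h)\bI+2(\sinh h)\bGa_m$. Each $\mathbf A_m$ is at distance $h$ from $2\bI$, so we may take $\nu_m=2h$. The step matrix is
\[
(\bI+\tfrac12\mathbf A_m)^{-1}(\bI-\tfrac12\mathbf A_m)=-\tanh(h/2)\,\bGa_m.
\]
Therefore $|a_*|=\big(1-\frac2{4M+1}\big)^M>\frac12$, and Lemma \ref{lem:oracle} applies.
\end{proof}

\section{Conclusions}\label{sec:con}
For resolved SPD problems with known variation, we have determined the number of rounds of spatial solves needed by the $\theta$-method, up to an absolute constant, in the model of Section \ref{sec:lower}. At fixed accuracy it grows like $\sqrt V$, and it does not depend on the mesh, the number of time steps or the contrast. It is attained by $\alpha$-circulant solves on windows, coupled through a scalar recurrence.

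The analysis is in exact arithmetic, the constants are not optimized, and no numerical experiments are reported. We have minimized the number of rounds, not the total work. The lower bound uses general SPD matrices whose dimension is exponential in the number of rounds. It leaves room for faster methods that exploit the entries of a particular operator, such as scalar diffusion.

\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
Consider a Runge--Kutta method with coefficient matrix $A=(a_{lr})$ and weights $b_l>0$. Assume that it is algebraically stable \cite{BB}, which means that the matrix with entries $S_{lr}=b_la_{lr}+b_ra_{rl}-b_lb_r$ is positive semidefinite. The Gauss and Radau IIA methods of every order are examples. A step reads
\[
\mathbf U_l=\bu^{m-1}+\sum_ra_{lr}\mathbf Y_r,\qquad
\mathbf Y_l+\bG_{m,l}(\mathbf U_l)=\bff^m_l,\qquad
\bu^m=\bu^{m-1}+\sum_lb_l\mathbf Y_l.
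\]
The frozen scheme replaces the middle equation by $\mathbf Y_l+\bP_j\mathbf U_l=\bg^m_l$, and Step 3 is applied at each stage. Summing over the steps of a window, define
\begin{align*}
|\bg|_j^2&=\sum_{m\in I_j}\sum_lb_l\|\bg^m_l\|^2_{\bP_j^{-1}},\\
D_j&=\sum_{m\in I_j}\Big(\sum_lb_l\big(\|\mathbf Y_l\|^2_{\bP_j^{-1}}+\|\mathbf U_l\|^2_{\bP_j}\big)+\sum_{l,r}S_{lr}\langle\mathbf Y_l,\mathbf Y_r\rangle\Big).
\end{align*}

\begin{proposition}
If all stage operators $\bG_{m,l}$ satisfy Assumption \ref{ass} and all windows have even length, then Theorem \ref{thm:windows} holds for this method with $\tau=1$ and the same constants.
\end{proposition}
\begin{proof}
Expanding the square of the update gives
\[
\|\bw^m\|^2-\|\bw^{m-1}\|^2=2\sum_lb_l\langle\mathbf Y_l,\mathbf U_l\rangle-\sum_{l,r}S_{lr}\langle\mathbf Y_l,\mathbf Y_r\rangle,
\]
which yields Lemma \ref{lem:energy}(a). Applied to zero data, that identity shows that the frozen scheme is uniquely solvable when $\bw^{m_{j-1}}-\alpha\bw^{m_j}$ is prescribed with $0\le\alpha<1$. It also shows that, for a fixed initial value, the source update of Step 3 is a contraction with factor $\delta$. Hence the Runge--Kutta equations have a unique solution.

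For Lemma \ref{lem:energy}(b), we still have $|\bg|_j^2\le2D_j$. In the scalar case, a step with zero source multiplies the solution by a real number $\rho$. Its dissipation is positive for a nonzero initial value, so $|\rho|<1$. On a window of even length $s$ we thus have $R=\rho^s\in[0,1)$, and the proof of (b) applies unchanged.

The only other fact about the scheme used in Lemma \ref{lem:conv} and Theorem \ref{thm:windows} is that the squared source error after Step 3 is at most $\delta^2D_j$. This holds because $D_j$ is at least the sum of the terms $b_l\|\mathbf U_l\|^2_{\bP_j}$.
\end{proof}

After the transform in time, Step 1 again splits into one independent problem per time level. Its matrix is $\bI+\big(A+\frac z{1-z}\mathbf 1b^\top\big)\otimes\bP_j$, where $z^s=\alpha$.

\end{document}
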